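# Exact Regret and Violation for Linearly Constrained Bandits with an Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which linear constraints must hold in every round, conditionally on what an outside observer has seen so far. We show that the attainable regret and violation are governed by one number $\rho$, which compares the information that the optimal policy leaks to the observer with the information that the learner collects. If $\rho<1$, the regret is logarithmic with the Lai–Robbins constant, and the violation is $o(\log T)$, with no cancellation between rounds. If $\rho>1$, every algorithm loses order $\sqrt T$ on almost every instance. This holds for any number of constraints and any finite memoryless observation channel. For one binding constraint and a class of observers that includes visible arms and announced audits, we also determine the exact coefficient of $\sqrt T$. A single algorithm, LinConRS, attains all these bounds.

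## 1 Introduction

In a multi-armed bandit (MAB) with linear constraints, the best stationary policy usually randomizes between several arms. The learner must identify these arms and also reproduce their weights.

Saxena, Gonzalez and Jaldén (2020) require the probability of success to be at least $\eta$ in each round. Their bounds for LinConTS contain a $\log T$ term for the first task and a $\sqrt T$ term for the second. A footnote withdraws an earlier claim that the second term is logarithmic too. Their conclusions ask for a composite regret, optimal lower bounds and more general constraints.

Whether the $\sqrt T$ term is necessary depends on what the probability in each round is conditioned on. When only totals matter, logarithmic bounds are known (Flajolet and Jaillet, 2015; Li et al., 2021). Conditionally on the entire past, regret or violation must be of order $\sqrt T$ (Gangrade et al., 2024). Many applications lie between these extremes.

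**Weblink selection:** A visitor can record which links a page displays, but not whether other visitors click on them.

**Wireless rate selection:** An application sees which packets arrive, but not the rates used. Predictable runs of failures hurt it even when the average is acceptable.

**Audited services:** A client inspects a random sample of rounds in full, with or without telling the provider which ones.

In this paper, we measure regret and violation round by round, given the observer's signals. For the model of Saxena et al., with optimal arms of means $\mu_1<\eta<\mu_2$, our results take a simple form. Put
$$\sigma_b^2=(\mu_2-\eta)(\eta-\mu_1),\qquad \sigma_w^2=\eta(1-\eta)-\sigma_b^2 .$$
Let $\lambda$ be the Lagrange multiplier, and suppose that the observer sees the arms played. Then the optimal composite regret is
$$\mathcal R(T)+\lambda\mathcal V(T)=\begin{cases}(C^*+o(1))\log T,&\sigma_w<\sigma_b,\\ \lambda(\sigma_w-\sigma_b+o(1))\sqrt{8T/\pi},&\sigma_w\ge\sigma_b,\end{cases}$$
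where $C^*$ is the Lai–Robbins constant. Section 3.2 states the sense of optimality in each case.

For general observers, the transition occurs at $\rho=1$. Announced audits of a fraction $p$ of the rounds permit logarithmic regret when $p<\sigma_b^2/(\eta(1-\eta))$. Secret audits force $\sqrt T$ for every $p>0$.

*Proof technique:* The learner converts the records of one block of rounds into the arms of the next block. We construct the converter as a signed Fourier kernel, and show by a saddle-point argument that it is almost nonnegative when $\rho<1$. Its output has the optimal law and is independent of the observer's signals, up to a stretched-exponential error. For the lower bounds, we show that smaller losses would yield an impossibly accurate estimator of the instance. A Lyapunov function for a recursive estimator makes this argument exact.

## 2 Problem Formulation

There are $N$ arms and a known horizon $T$. Playing arm $I_t$ yields an independent outcome $Y_t\sim\nu_{I_t}$. The unknown laws $\nu_i$ have full support on a finite set $\mathcal Y$. The reward $r(i,y)$ and the constraint functions $g_1(i,y),\dots,g_m(i,y)$ are known. We write $\bar r(i)$ and $\bar g_j(i)$ for their means under $\nu_i$, and extend these linearly to vectors $x$ of arm weights. The benchmark is the linear program (LP)
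$$LP(\nu):\quad\text{maximize }\bar r(x)\quad\text{subject to }\bar g_j(x)\ge0\ \ (j\le m),\quad \textstyle\sum_i x_i=1,\quad x\ge0 .$$

The *Bernoulli model* of Saxena et al. has $\nu_i=\mathrm{Bern}(\mu_i)$, $r(i,y)=r_iy$ with $r_i>0$, and one binding constraint $g(i,y)=y-\eta$.

*Stationary optimal policy:* This policy draws arms independently from the solution $x^*=x^*(\nu)$ and earns $r^*=\bar r(x^*)$ per round. The support $B$ of $x^*$ is the set of optimal arms, and $A$ is the set of binding constraints.

*Assumptions:* We consider *regular* instances, whose solution is unique and non-degenerate. Explicitly, $|B|=|A|+1$, the vectors $(1,(\bar g_j(i))_{j\in A})$ for $i\in B$ are linearly independent, and there are multipliers $\lambda_j>0$ such that
$$\psi_i=r^*-\bar r(i)-\sum_{j\in A}\lambda_j\bar g_j(i)$$
is zero on $B$ and positive elsewhere. Near a regular instance, the basis $(B,A)$ is constant and $x^*$ is a rational function of $\nu_B=(\nu_i)_{i\in B}$.

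*Observer:* After the arm is chosen, an independent coin $U_t$ is drawn from a known law with finite support $\mathcal U$. The learner sees only the *record* $Z_t=(I_t,Y_t,U_t)$. The observer sees only a finite-valued signal $S_t\sim W(\cdot\mid Z_t)$, where $W$ is a known memoryless channel. The coin represents disclosure decisions of which the learner is informed. The learner may randomize privately.

*Regret and violation:* Let $\bar x_t$ be the conditional law of $I_t$ given $S_1,\dots,S_{t-1}$ under the true instance. Define
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,[r^*-\bar r(\bar x_t)]_+,\qquad \mathcal V(T)=\sum_{t=1}^T\sum_{j=1}^m\mathbb E\,[-\bar g_j(\bar x_t)]_+ .$$
For one constraint, $\mathcal V(T)$ is the largest expected shortfall that the observer can find by selecting rounds on the basis of past signals. By Jensen's inequality, extra information for the observer can only increase both metrics.

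Let $k_i(t)$ count the plays of arm $i$ in the first $t$ rounds. For every observer, our metrics dominate the quantities $[\sum_i(r^*-\bar r(i))\mathbb Ek_i(T)]_+$ and $[-\sum_i\bar g(i)\mathbb Ek_i(T)]_+$ analyzed by Saxena et al.

*Leakage:* Let $P$ be the law of a record under the stationary optimal policy. It lives on $\Omega=B\times\mathcal Y\times\mathcal U$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. We write $|\cdot|$ for the maximum norm of a vector.

A *direction* is a perturbation $h=(h_i)_{i\in B}$ of $\nu_B$ with $\sum_yh_i(y)=0$. Its outcome score and arm score are
$$s_h=\frac{h_I(Y)}{\nu_I(Y)},\qquad a_h=\frac{\partial_hx^*_I}{x^*_I}.$$
The score of $P$ is $s_h+a_h$, and $s_h$ is orthogonal to every function of $I$. Let $\mathcal L$ be the span of the functions $W(s\mid\cdot)$ on $\Omega$. It contains the constants. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

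**Definition 1:** The *leakage ratio* is
$$\rho(\nu)=\max_{h\ne0}\frac{\|\Pi(s_h+a_h)\|^2}{\|s_h\|^2}.$$
The denominator is the Fisher information that the learner collects per round. When $S_t$ is a function of $Z_t$, the numerator is the Fisher information in one signal of the stationary optimal policy.

**Definition 2:** The observer is *partial* at $\nu$ if $s_h\notin\mathcal L$ for all $h\neq0$. This follows from $\rho<1$, because $s_h\in\mathcal L$ gives $\|\Pi(s_h+a_h)\|\ge\|s_h\|$. The observer is *overt* if $S_t$ is a function of $Z_t$ and each arm can emit a signal that no other arm can emit.

**Definition 3:** A *correction* is a linear map $\Gamma$ from directions to vectors on $B$ with sum zero. Put $e_h=(\Gamma h)_I/x_I^*$ and $\|\Gamma\|^2=\sum_h\|e_h\|^2$, summed over a basis of directions whose scores $s_h$ are orthonormal. Let $\Gamma_\gamma(\nu)$ be the correction of least norm subject to
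$$\|\Pi(s_h+a_h-e_h)\|\le(1-\gamma)\|s_h\|\quad\text{for all }h. \tag{1}$$
For $\gamma=0$ the choice $e_h=a_h$ is feasible, so $\Gamma^*=\Gamma_0(\nu)$ exists. It vanishes exactly when $\rho\le1$. With one binding constraint $g$, we put
$$\sigma_b=\|\bar g(I)\|,\qquad\sigma_w=\|g(I,Y)-\bar g(I)\|,\qquad\sigma^*=\sigma_b\|\Gamma^*\|.$$

**Definition 4:** For an algorithm with loss $F_T(\nu)$, its *local worst-case rate* is
$$\mathfrak m(F;\nu)=\sup_{\mathcal H}\ \liminf_{T\to\infty}\ \max_{h\in\mathcal H}\ T^{-1/2}F_T(\nu+h/\sqrt T),$$
where $\mathcal H$ ranges over finite sets of directions with rational entries.

## 3 Algorithm and Analysis

### 3.1 LinConRS

LinConRS (regenerative sampling) first learns the basis, and then generates each block of arms from the preceding block. Put
$$n=\lceil(\log T)^{7/5}\rceil,\quad n_0=\lceil n^{2/3}\rceil,\quad\gamma=1/\log n,\quad\beta_T=\log T+(|\mathcal Y|+1)\log(4n+1).$$
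An arm with $k$ samples and empirical law $\hat\nu_i$ has the confidence set $\mathcal C_i=\{\nu_i':k\,\mathrm{KL}(\hat\nu_i,\nu_i')\le\beta_T\}$.

**Algorithm 1: LinConRS**

*Learning stage.*

1. Play each arm $n_0$ times. Let $\tilde\nu$ be the empirical instance and $(\tilde B,\tilde A)$ its basis.
2. Play $n$ rounds from $x^*(\tilde\nu)$. Then freeze $\hat\nu_i$ and $\mathcal C_i$ for $i\in\tilde B$.
3. Play $n$ further rounds. An arm $i\notin\tilde B$ is *undecided* unless $\psi_i$, computed in this basis, is defined and positive throughout $\prod_l\mathcal C_l$. Give probability $\gamma$ to each undecided arm. Distribute the rest on $\tilde B$ so that the constraints in $\tilde A$ are tight under $\tilde\nu$.
4. Check that every instance in $\prod_l\mathcal C_l$ is regular with this basis, and that each frozen estimate used at least $\gamma n$ samples. If the check fails, or step 2 or 3 was undefined, play each arm $n$ more times and update all estimates. From now on, use the basis of $\hat\nu$.

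*Main stage.* Repeat the following epoch until round $T$.

5. Let $\bar\nu$ consist of the empirical laws of the optimal arms over all previous epochs. Replace it by $\hat\nu_B$ if it is undefined or $|\bar\nu-\hat\nu_B|>2n^{-1/8}$.
6. If $\|\Pi s_h\|>(1-\gamma)\|s_h\|$ for some $h$ at $\bar\nu$, draw $\lceil T^{1/3}\rceil$ arms independently from $x^*(\bar\nu)$.
7. Otherwise, set $\Gamma=\Gamma_\gamma(\bar\nu)$ and define the target
$$y(\nu')=x^*(\nu')+\Gamma(\bar\nu-\nu'_B).$$
Draw a *seed block* of $n\lceil\log n\rceil$ arms independently from $x^*(\bar\nu)$. Then play blocks of $n$ arms, each obtained from the records of the preceding block by the converter of Lemma 5, as specified in Lemma 6. End the epoch after $\lceil T^{1/3}\rceil$ rounds, or at round $T$ if $\Gamma=0$.

If an instruction in the main stage is undefined, the algorithm plays arbitrarily.

### 3.2 Regret and Violation Bounds

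For $i\notin B$, let $K_i\in(0,\infty]$ be the infimum of $\mathrm{KL}(\nu_i,\nu_i')$ over the replacements $\nu_i'$ that make $\psi_i\le0$. Put
$$C^*=\sum_{i\notin B}\psi_i/K_i .$$
In the Bernoulli model, let $\xi_i=(r^*+\lambda\eta)/(r_i+\lambda)$ be the threshold of Saxena et al. Then $K_i$ is the Bernoulli divergence $d(\mu_i,\xi_i)$ if $\xi_i<1$, and is infinite otherwise.

Throughout, $\nu$ is a fixed regular instance and $T\to\infty$.

**Theorem 1.** *If $\rho(\nu)<1$, then LinConRS satisfies*
$$\mathcal R(T)\le(C^*+o(1))\log T,\qquad\mathcal V(T)=o(\log T).$$
*The joint law of all its signals after round $(\log T)^{3/2}$ is within total variation $O(1/T)$ of their law under the stationary optimal policy.*

*The constant is optimal in the Bernoulli model with an overt observer. There, any algorithm with at most $T^{o(1)}$ expected suboptimal plays on every regular instance has $\mathcal R(T)+\lambda\mathcal V(T)\ge(C^*-o(1))\log T$.*

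**Theorem 2.** *LinConRS has $\mathcal R(T)+\mathcal V(T)=O(\sqrt T)$ for every observer. This improves to $o(\sqrt T)$ if $\rho(\nu)=1$ and the observer is partial.*

*If $\rho(\nu)>1$, every algorithm has $\mathfrak m(\mathcal R+\mathcal V;\nu)>0$. Moreover, for every algorithm and Lebesgue-almost every such $\nu$,*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)+\mathcal V(T)}{\sqrt T}>0 .$$

**Theorem 3.** *Suppose that one constraint binds, with multiplier $\lambda$. If the observer is partial at $\nu$ or sees the whole record, then LinConRS satisfies*
$$\mathcal R(T)\le(\lambda\sigma^*+o(1))\sqrt{2T/\pi},\qquad\mathcal V(T)\le(\sigma^*+o(1))\sqrt{2T/\pi}.$$
*If the observer is overt, every algorithm has*
$$\mathfrak m(\mathcal R+\lambda\mathcal V;\nu)\ge\lambda\sigma^*\sqrt{8/\pi}.$$
*The same lower bound then holds for $\limsup_T(\mathcal R(T)+\lambda\mathcal V(T))/\sqrt T$ at almost every such $\nu$.*

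### 3.3 LP Perturbation Analysis

For every probability vector $x$, the definition of $\psi_i$ gives
$$r^*-\bar r(x)=\sum_{i\notin B}\psi_ix_i+\sum_{j\in A}\lambda_j\bar g_j(x).\tag{2}$$
Let $D_T=\sum_{t\le T}\mathbb E|\bar x_t-x^*|$.

**Lemma 1.** *Locally uniformly in $\nu$, we have $D_T=O(\mathcal R(T)+\mathcal V(T))$. For an overt observer, also $\mathbb E|k_i(t)-tx_i^*|=O(D_T+\sqrt T)$ for all $t\le T$.*

*Proof.* By (2),
$$\sum_{i\notin B}\psi_ix_i+\sum_{j\in A}\lambda_j|\bar g_j(x)|=r^*-\bar r(x)+2\sum_{j\in A}\lambda_j[-\bar g_j(x)]_+ .$$
The linear map $x\mapsto((x_i)_{i\notin B},(\bar g_j(x))_{j\in A},\sum_ix_i)$ is invertible. Hence the left side is at least a constant times $|x-x^*|$.

Next, let arm $i$ emit its exclusive signal with probability $q>0$. The number of these signals by round $t$ differs from each of $qk_i(t)$ and $q\sum_{s\le t}\bar x_{s,i}$ by a martingale with bounded increments. This gives the second claim. ∎

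**Lemma 2.** *If the observer is partial at $\nu$, then $\Gamma_\gamma(\nu')\to\Gamma^*$ as $(\gamma,\nu')\to(0,\nu)$. If $\rho(\nu)<1$, then eventually $\Gamma_\gamma(\nu')=0$.*

*Proof.* The correction $e_h=a_h$ is strictly feasible for (1) at $(0,\nu)$. So nearby minimizers exist and are bounded, and their limit points are feasible at $(0,\nu)$. Every proper mixture of $\Gamma^*$ with this correction is eventually feasible. Each limit point therefore has minimal norm, and equals $\Gamma^*$ by convexity. If $\rho<1$, zero is strictly feasible. ∎

**Lemma 3.** *Suppose that one constraint binds, and let $b=\bar g(I)/\sigma_b$. For every $0\le e<\|\Gamma^*\|$, there are a direction $h$ and a mean-zero $v\in\mathcal L$, with $\|s_h\|=\|v\|=1$, such that*
$$\alpha:=\langle v,b\rangle>0,\qquad\kappa:=\langle v,s_h+a_h\rangle>1+e\alpha .$$

*Proof.* Since $|B|=2$, the functions $a_h$ and $e_h$ are multiples of the unit vector $b$. We have $\Pi b\ne0$, since otherwise $\Gamma^*=0$. Write
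$$\Pi(s_h+a_h)=c(h)\Pi b+w_h,\qquad w_h\perp\Pi b .$$
Here $w_h$ is an orthogonal projection of $s_h$. Thus $Q(h)=(\|s_h\|^2-\|w_h\|^2)/\|\Pi b\|^2$ is a nonnegative quadratic form.

A correction $e_h=\varepsilon(h)b$ satisfies (1) with $\gamma=0$ exactly when $|c(h)-\varepsilon(h)|\le\sqrt{Q(h)}$ for all $h$. These functionals $\varepsilon$ form an ellipsoid. By the minimax theorem, its distance from the origin is
$$\|\Gamma^*\|=\max_{\|s_h\|\le1}\big(c(h)-\sqrt{Q(h)}\big).$$
A maximizer has $\|s_h\|=1$ and $c(h)-e>\sqrt{Q(h)}$. Hence $v_0=(c(h)-e)\Pi b+w_h$ has norm greater than one. For $v=v_0/\|v_0\|$ we get $\alpha>0$ and $\kappa-e\alpha=\|v_0\|>1$. ∎

### 3.4 Arm Selection Bounds

For the upper bounds, we reveal the entire past to the observer during the learning stage and at the start of each epoch. This can only increase the losses.

**Lemma 4.** *The learning stage lasts $O(n)$ rounds. It contributes at most $(C^*+o(1))\log T$ to the regret and $o(\log T)$ to the violation. Let $\mathcal G$ be the event that $\hat\nu$ has the true basis and $|\hat\nu_B-\nu_B|\le n^{-1/8}$. For large $T$,*
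$$\Pr(\mathcal G^c)\le N/T,\qquad\mathbb E\big[|\hat\nu_B-\nu_B|\,1_{\mathcal G}\big]=O((\gamma n)^{-1/2}).$$

The proof is in Appendix A. The next lemma is the main tool. It says that the Fisher information hidden from the observer can be turned into new samples at essentially the full rate.

**Lemma 5.** *Fix $\Omega$, $B$, $W$ and a constant $M$. Let $P_\theta$ and $y_\theta$ be families of distributions on $\Omega$ and $B$, with entries at least $1/M$ at $\theta=0$. Suppose that they extend holomorphically to $|\theta|<1/M$, with bound $M$. Let $p_h$ and $q_h$ be their scores at $0$, and compute norms and $\Pi$ under $P_0$ and $y_0$. Suppose that $\ell\le n$ and that, for all $h$,*
$$\|p_h-\Pi p_h\|\ge|h|/M,\qquad\ell\|q_h\|^2\le(1-\log^{-2}n)\,n\,\|p_h-\Pi p_h\|^2.\tag{3}$$
*For all sufficiently large $n$, depending only on the fixed data, there is a randomized map $\mathsf K:\Omega^n\to B^\ell$ with the following property. For every real $|\theta|\le n^{-1/9}$, independent records $Z_1,\dots,Z_n\sim P_\theta$ and their signals satisfy*
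$$\mathrm{TV}\Big(\mathrm{Law}\big(S_{1:n},\mathsf K(Z_{1:n})\big),\ \mathrm{Law}(S_{1:n})\otimes y_\theta^{\otimes\ell}\Big)\le\exp(-n^{3/4}).$$

The proof and the formula for $\mathsf K$ are in Appendix B. Put $\varepsilon_T=T\exp(-n^{3/4})$. Since $n^{3/4}\ge(\log T)^{21/20}$, this decays faster than every power of $T$.

**Lemma 6.** *Let $T$ be large, and condition on the history at the start of an epoch, within $\mathcal G$. The algorithm uses step 7 exactly when the observer is partial at $\nu$. In that case, the following hold after the seed block:*

- *the arms of each block are within total variation $\varepsilon_T$ of independent draws from $y(\nu)$;*
- *the signals are jointly within $\varepsilon_T$ of those of the stationary policy $y(\nu)$;*
- *in every round, $\mathbb E|\bar x_t-y(\nu)|\le4\varepsilon_T$.*

*Proof.* We have $|\bar\nu-\nu_B|\le3n^{-1/8}=o(\gamma)$. The quantity $\max_h\|\Pi s_h\|/\|s_h\|$ is locally Lipschitz in the instance, and it is below one exactly for partial observers. This proves the first claim.

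Apply Lemma 5 with $\theta=\nu_B'-\bar\nu$ and $y_\theta=y(\nu')$, so that $q_h=a_h-e_h$. The correction is bounded by Lemma 2. Hence the analyticity bounds are uniform, and $\|q_h\|=O(\|s_h\|)$. Also $\|s_h-\Pi s_h\|$ is at least a constant times $|h|$.

For the seed block, let $P_\theta$ be the law of a record under $\nu'$ when the arm has the fixed law $x^*(\bar\nu)$. Then $p_h=s_h$. The ratio of output length to input length tends to zero, so (3) holds.

For later blocks, let $P_\theta$ be the law of a record under $\nu'$ when the arm has law $y(\nu')$. Then $p_h=s_h+q_h$, and (1) gives
$$\|p_h-\Pi p_h\|^2=\|s_h\|^2+\|q_h\|^2-\|\Pi p_h\|^2\ge\|q_h\|^2+\gamma\|s_h\|^2 .$$
This yields the second condition in (3) with $\ell=n$. The norm on the left is at least $\|q_h\|$ and at least $\|s_h-\Pi s_h\|-\|q_h\|$. It is therefore at least $\frac12\|s_h-\Pi s_h\|$, which gives the first condition.

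Suppose that the arms of a block have law $y(\nu)^{\otimes n}$ and are independent of the earlier signals. Then its records are independent draws from $P_\theta$ at the true $\theta$, and are also independent of those signals. By Lemma 5, the next block has the same property, up to an error $\exp(-n^{3/4})$. The seed block starts this induction, and the errors add over at most $T$ blocks.

In particular, $(S_{<t},I_t)$ is within $\varepsilon_T$ of a law under which $I_t\sim y(\nu)$ is independent of $S_{<t}$. The last claim follows from
$$\mathbb E\|\bar x_t-y(\nu)\|_1=\|\mathrm{Law}(S_{<t},I_t)-\mathrm{Law}(S_{<t})\otimes y(\nu)\|_1.\qquad∎$$

### 3.5 Proof of Upper Bounds

By Lemma 4, the event $\mathcal G^c$ costs $O(1)$. We work on $\mathcal G$, where the main stage plays only optimal arms.

**Proof of the upper bounds in Theorem 1:** By Lemmas 2 and 6, the first epoch has $\Gamma=0$. It lasts until round $T$, with target $y(\nu)=x^*$. The seed block costs $O(n\log n\cdot(\gamma n)^{-1/2})=o(\log T)$, and it ends before round $(\log T)^{3/2}$. The remaining rounds cost $O(T\varepsilon_T)$. Lemmas 4 and 6 give all the stated bounds. ∎

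**Proof of the upper bounds in Theorems 2 and 3:** Consider an epoch preceded by $t\ge T^{1/3}$ rounds of the main stage. All targets and plug-in vectors $x^*(\bar\nu)$ are within $O(n^{-1/8})$ of $x^*$. Apply Lemma 6 and Hoeffding's inequality, with deviation $n^{-1/10}$, to each full block and each epoch that uses step 6. Outside an event of superpolynomially small probability, the arm frequencies in all completed epochs are uniformly $x^*+o(1)$.

Compare $\bar\nu_i$ with the empirical law of the first $\lceil x_i^*t\rceil$ main-stage outcomes of arm $i$. By Doob's maximal inequality, the difference is $o(t^{-1/2})$ in $L^2$. The replacement in step 5 has superpolynomially small probability and does not affect this. Thus $\sqrt t(\bar\nu-\nu_B)$ is bounded in $L^2$. Uniformly over epochs, it converges to a standard Gaussian for the inner product $\langle s_h,s_{h'}\rangle$.

Each round of the epoch therefore costs $O(t^{-1/2})$. The first epoch costs $O(T^{1/3})$, and an epoch with $\Gamma=0$ costs $o(1)$ beyond its seed. The total is $O(\sqrt T)$, of which the seed blocks contribute $o(\sqrt T)$.

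For a partial observer, Lemma 2 gives
$$y(\nu)-x^*=\Gamma^*(\bar\nu-\nu_B)+o(|\bar\nu-\nu_B|).\tag{4}$$
If $\rho=1$, then $\Gamma^*=0$ and the total is $o(\sqrt T)$. If the observer sees the whole record, then (1) with $\gamma=0$ forces $e_h=a_h$. In that case (4) holds with $x^*(\bar\nu)$ in place of $y(\nu)$.

With one binding constraint, (4) shows that $\sqrt t\,\bar g(y(\nu))$ converges to $N(0,\sigma^{*2})$. The positive and negative parts of $\bar g(y(\nu))$ thus each have mean $(\sigma^*+o(1))/\sqrt{2\pi t}$. The non-binding constraints hold at $y(\nu)$, and (2) gives $r^*-\bar r(y(\nu))=\lambda\bar g(y(\nu))$. Summing over the rounds proves the bounds in Theorem 3. ∎

### 3.6 Proof of Lower Bounds

**Proof of the lower bound in Theorem 1:** This is the classical change of measure. We may pass to a subsequence on which $\mathcal R+\lambda\mathcal V=O(\log T)$.

For $i\notin B$ with $\xi_i<1$, raise $\mu_i$ to a value $\mu_i'\ne\eta$ slightly above $\xi_i$. The new instance is regular, and arm $i$ replaces one optimal arm $j$. The event $k_j(T)\ge x_j^*T/2$ has probability tending to one under $\nu$, by Lemma 1. Under the new instance its probability is at most $T^{-1+o(1)}$. Data processing gives $\mathbb Ek_i(T)\,d(\mu_i,\mu_i')\ge(1-o(1))\log T$. Finally, (2) gives $\mathcal R+\lambda\mathcal V\ge\sum_i\psi_i\mathbb Ek_i(T)$. Let $\mu_i'\downarrow\xi_i$. ∎

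**Proof of the local bound in Theorem 2:** For a direction $h$, put $v=\Pi(s_h+a_h)$, $L=\|v\|^2$ and $J=\|s_h\|^2$. Since $\rho>1$, we can choose a small rational $h$ with
$$L>J(1+L/4).\tag{5}$$
Let $\mathbb E_0$ and $\mathbb E_1$ refer to $\nu$ and $\nu+h/\sqrt T$. Suppose, for a contradiction, that the losses at both instances are $o(\sqrt T)$ along a subsequence. By Lemma 1, so are both values of $D_T$.

Write $v(z)=\sum_sW(s\mid z)f(s)$, which extends $v$ to all arms. Define
$$X=\frac1{\sqrt T}\sum_tv(Z_t),\qquad M'=\frac1{\sqrt T}\sum_t\big(f(S_t)-v(Z_t)\big),$$
$$M=\frac1{\sqrt T}\sum_t\big(f(S_t)-\mathbb E_j[f(S_t)\mid S_{<t}]\big).$$
Under the stationary optimal policy of instance $j\in\{0,1\}$, the mean of $f(S)$ is $jL/\sqrt T+O(1/T)$. Hence $M=X-jL+M'+o(1)$ in $L^1$. Orthogonality of the increments gives
$$\mathbb E_jM^2\to\mathbb E_Pf(S)^2,\qquad\mathbb E_jM'^2\to\mathbb E_Pf(S)^2-L .$$

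Given all the records, $M'$ is a sum of independent centered terms. Therefore $\tilde X=\mathbb E_j[M\mid Z_{1:T}]$ satisfies
$$\tilde X=X-jL+o(1),\qquad M-\tilde X=M'+o(1)\qquad\text{in }L^1.$$
The variables $M$, $M'$ and $\tilde X$ are bounded in $L^4$, so the second relation also holds in $L^2$. It follows that $\mathbb E_j\tilde X=0$ and $\mathbb E_j\tilde X^2\to L$.

Let $X_c$ be $X-L/2$ clipped to $[-c,c]$. As $T\to\infty$ and then $c\to\infty$, we obtain
$$\mathbb E_1X_c-\mathbb E_0X_c\to L,\qquad\limsup\mathbb E_jX_c^2\le L+L^2/4 .$$
Let $p_0,p_1$ be the two laws of $Z_{1:T}$. Use Cauchy–Schwarz and the inequality $(p_1-p_0)^2/(p_1+p_0)\le\frac12(p_1-p_0)\log(p_1/p_0)$ to get
$$(\mathbb E_1X_c-\mathbb E_0X_c)^2\le\tfrac12(\mathbb E_0X_c^2+\mathbb E_1X_c^2)\big(\mathrm{KL}(p_0,p_1)+\mathrm{KL}(p_1,p_0)\big).$$
Since $\mathbb E_jk_i(T)/T\to x_i^*$, the chain rule shows that the last factor tends to $J$. Thus $L^2\le(L+L^2/4)J$, contradicting (5). ∎

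**Proof of the local bound in Theorem 3:** Assume $\sigma^*>0$. Fix $0\le e<\|\Gamma^*\|$ and take $h,v,\alpha,\kappa$ from Lemma 3. The inequalities there are strict, so we may assume that $h$ is a multiple of a rational direction.

Let $\varsigma$ be uniform on an evenly spaced grid filling $[-H,H]$. Take the mesh to be at most $1/H$, and such that each $\varsigma h$ is rational. Consider the instances $\nu+\theta h$ with $\theta=\varsigma/\sqrt T$. We may pass to a subsequence on which all their losses, and hence all their values of $D_T$, are $O(\sqrt T)$.

*Step 1: an estimator.* The function $v$ depends on the record only through the signal. Under $\nu$, its mean on arm $i\in B$ is $\alpha\bar g(i)/\sigma_b$. Extend $v$ to the remaining signals, using the exclusive signals to make this identity hold for every arm.

Put $\zeta_t=v(Z_t)-\kappa\theta$. Under $\nu+\theta h$, with $\bar g$ and $x^*$ now referring to that instance,
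$$\begin{aligned}\mathbb E[\zeta_t\mid S_{<t}]&=\frac{\alpha}{\sigma_b}\bar g(\bar x_t)+O\big(T^{-1/2}|\bar x_t-x^*|+T^{-1}\big),\\ \mathbb E[\zeta_t^2\mid S_{<t}]&=1+O\big(|\bar x_t-x^*|+T^{-1/2}\big).\end{aligned}\tag{6}$$
Start from $X_{t_0}=0$ at $t_0=\lceil\kappa\rceil$, and set
$$X_{t+1}=\Big(1-\frac{\kappa-1}t\Big)X_t+v(Z_{t+1}).$$
Then $X_t/t$ is an estimator of $\theta$ computed from the signals. The error $w_t=X_t-t\theta$ satisfies
$$w_{t+1}-w_t=\zeta_{t+1}-(\kappa-1)w_t/t .$$
These increments are bounded, because $w_t=O(t)$. Put $z_t=w_t/\sqrt t$.

*Step 2: a Lyapunov function.* Fix $\epsilon>0$ and define
$$\varphi(z)=\sqrt{z^2+\epsilon^2},\qquad\Psi_t(w)=\sqrt t\,\varphi(w/\sqrt t),$$
$$\Phi(z)=(\kappa-1)z\varphi'(z)+\tfrac12\big(z\varphi'(z)-\varphi(z)\big)-\tfrac12\varphi''(z)=\frac{(\kappa-1)z^2}{\varphi}-\frac{\epsilon^2}{2\varphi}-\frac{\epsilon^2}{2\varphi^3}.$$
Both $\varphi$ and $\Phi$ are even, bounded below, and nondecreasing in $|z|$.

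The derivatives $\partial_w^3\Psi$, $\partial_w\partial_t\Psi$ and $\partial_t^2\Psi$ are uniformly $O(1/t)$, and $z\varphi''(z)$ is bounded. Taylor's formula gives
$$\Psi_{t+1}(w_{t+1})-\Psi_t(w_t)=\varphi'(z_t)\zeta_{t+1}-\frac{\Phi(z_t)}{\sqrt t}+\frac{\varphi''(z_t)(\zeta_{t+1}^2-1)}{2\sqrt t}+O(1/t).$$
Take expectations and sum, using $|\varphi'|\le1$ and (6). Splitting the sum at $t=\sqrt T$ shows that $\sum_tt^{-1/2}\mathbb E|\bar x_t-x^*|=O(T^{1/4})$. Hence
$$\frac{\alpha}{\sigma_b}\sum_{t\le T}\mathbb E|\bar g(\bar x_t)|\ge\sqrt T\,\mathbb E\varphi(z_T)+\sum_{t=t_0}^{T-1}\frac{\mathbb E\Phi(z_t)}{\sqrt t}-o(\sqrt T).\tag{7}$$

*Step 3: the estimation bound.* Fix $\tau\in(0,1]$ and $t=\lceil\tau T\rceil$. By Lemma 1, with probability tending to one, $X_t$ uses only the first $\lceil x_i^*t+T^{2/3}\rceil$ outcomes of each optimal arm, together with randomness whose law does not depend on $\varsigma$. This fixed-sample experiment is locally asymptotically normal in $\varsigma$, with information $\tau\|s_h\|^2=\tau$.

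We use the Bayes form of Hájek's theorem (Hájek, 1972; van der Vaart, 1998, Ch. 8). Let $f$ be bounded, Lipschitz, even and nondecreasing in $|z|$. In such an experiment, the Bayes risk for the loss $f(\sqrt\tau(\hat\varsigma-\varsigma))$ converges to the Bayes risk in the Gaussian shift model. As $H\to\infty$, the latter has lower limit at least $\mathbb Ef(\mathcal N)$, where $\mathcal N$ is standard normal.

Average (7) over $\varsigma$, and apply this result to upper truncations of $\varphi$ and $\Phi$. Use Fatou's lemma for the measure $\tau^{-1/2}d\tau$, let $H\to\infty$, and remove the truncations. After division by $\sqrt T$, the right side of (7) is in the limit at least
$$\mathbb E\varphi(\mathcal N)+2\,\mathbb E\Phi(\mathcal N)=2(\kappa-1)\,\mathbb E[\mathcal N\varphi'(\mathcal N)].$$
Here we used Stein's identity $\mathbb E\varphi''(\mathcal N)=\mathbb E[\mathcal N\varphi'(\mathcal N)]$. As $\epsilon\to0$, this tends to $(\kappa-1)\sqrt{8/\pi}$.

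By (2), $\mathcal R+\lambda\mathcal V\ge\lambda\sum_t\mathbb E|\bar g(\bar x_t)|$. Therefore
$$\mathfrak m(\mathcal R+\lambda\mathcal V;\nu)\ge\lambda\sigma_b\,\frac{\kappa-1}{\alpha}\sqrt{8/\pi}\ge\lambda\sigma_b\,e\sqrt{8/\pi}.$$
Let $e\uparrow\|\Gamma^*\|$. ∎

**Proof of the almost-everywhere bounds:** Work in the open set of regular instances with a given basis. For rational $q$ and integer $T_0$, let
$$E=\{\nu:F_T(\nu)\le q\sqrt T\text{ for all }T\ge T_0\}.$$
Translation is continuous in $L^1$. So for almost every $\nu\in E$ and every finite rational $\mathcal H$, we have $\nu+\mathcal H/\sqrt T\subset E$ for infinitely many $T$. Hence $\mathfrak m(F;\nu)\le q$ almost everywhere on $E$. A union over $q$ and $T_0$ gives $\limsup_TF_T(\nu)/\sqrt T\ge\mathfrak m(F;\nu)$ almost everywhere. ∎

## 4 Related Work

For constraints on totals, Flajolet and Jaillet (2015), Li et al. (2021) and Kumar and Kleinberg (2022) obtained logarithmic regret under non-degeneracy conditions. Burnetas et al. (2015) extended the constant of Lai and Robbins (1985) to a cost constraint. These guarantees allow a deficit in one round to be repaid in another. Our learning stage uses the standard pilot-and-verify design, as in Jin et al. (2021).

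Metrics without cancellation, conditioned on the entire past, appear in Efroni et al. (2020). Pacchiano et al. (2021) enforce such constraints with high probability and obtain $\tilde O(\sqrt T)$ regret. Gangrade et al. (2024) prove that regret and violation cannot both be logarithmic, and attain $O(\log^2T)$ regret with $\tilde O(\sqrt T)$ violation. Ben Yahmed (2026) obtains logarithmic regret with $\tilde O(\sqrt T)$ violation for contextual problems. Our theorems identify the observers for which the $\sqrt T$ barrier persists.

Sampling from a function of an unknown distribution is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) use factories to meet incentive constraints exactly. Cramér–Rao bounds were applied to factories by Mendo (2019) and to allocation proportions by Hu et al. (2006). Lemma 5 is also related to sample amplification (Axelrod et al., 2020) and to the signed-kernel reductions of Lou et al. (2024). It provides the full Fisher rate together with independence from a side channel.

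Recycling hidden randomness in blocks is familiar from repeated games, where entropy plays the role that Fisher information plays here (Gossner and Vieille, 2002; Gossner and Tomala, 2007). The translation argument for almost-everywhere bounds goes back to Bahadur (1964).

## 5 Examples

Consider the Bernoulli model. Differentiating $\bar g(x^*)=0$ gives
$$a_h=-\langle s_h,g\rangle\,\bar g(I)/\sigma_b^2,\qquad\max_{\|s_h\|=1}\|a_h\|=\sigma_w/\sigma_b .$$
Write $\rho_0=\sigma_w^2/\sigma_b^2$. For each observer below, the projection is explicit:

- For visible arms, $\Pi(s_h+a_h)=a_h$.
- For announced audits, $U_t$ indicates an audit, and $\Pi$ multiplies a score by this indicator.
- For secret audits, the channel itself erases the record with probability $1-p$. Then $\mathcal L$ contains every function of the record.
- For visible outcomes, the optimal policy emits $\mathrm{Bern}(\eta)$ signals at all nearby instances, so nothing leaks.

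Definition 1 and the ellipsoid formula in the proof of Lemma 3 give the following values.

| Observer sees | $\rho$ | Optimal coefficient $\sigma^*$ |
|---|---|---|
| Nothing, or outcomes only | $0$ | $0$ |
| Arms only | $\rho_0$ | $[\sigma_w-\sigma_b]_+$ |
| Announced audits at rate $p>0$ | $p(1+\rho_0)$ | $\big[\sigma_w-\sigma_b\sqrt{(1-p)/p}\big]_+$ |
| Everything | $1+\rho_0$ | $\sigma_w$ |
| Secret audits at rate $0<p<1$ | $1+\rho_0$ | only the order $\sqrt T$ is determined |

For instance, let $\eta=1/2$ and let the arms be visible. Optimal arms with means $(0.1,0.9)$ give $\rho=9/16$, so the losses are logarithmic. Means $(0.2,0.8)$ give $\rho=16/9$, and the optimal composite regret is asymptotic to $0.1\,\lambda\sqrt{8T/\pi}$.

## 6 Conclusions and Further Work

Reproducing the optimal mixture costs $o(\log T)$ when the learner collects information faster than the optimal policy would leak it. When the leak is faster, it costs order $\sqrt T$. For one binding constraint, and overt observers that are partial or see everything, the least correction that restores the balance determines the exact cost.

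We have not determined the exact order at $\rho=1$. The coefficient of $\sqrt T$ also remains open for several binding constraints and for other observers. LinConRS needs the horizon, and its guarantees are asymptotic and may require very large $T$. A simple posterior sampling rule with the same guarantees would be useful in practice.

## Appendix A

We prove Lemma 4. Let $\hat\nu_{i,k}$ be the empirical law of the first $k$ outcomes of arm $i$.

*Correctness.* The method of types gives
$$\Pr\big(k\,\mathrm{KL}(\hat\nu_{i,k},\nu_i)>\beta_T\big)\le(k+1)^{|\mathcal Y|}e^{-\beta_T}.$$
No arm is played more than $4n$ times in this stage. So with probability at least $1-N/T$, all confidence sets contain the truth.

On this event, Pinsker's inequality bounds the error of every estimate based on at least $\gamma n$ samples by $O(n^{-1/7}\sqrt{\log n})\le n^{-1/8}$. If the check passes, then $\nu$ and $\hat\nu$ have the same basis. If it fails, then all arms are estimated to this accuracy, and again the bases agree. Thus $\mathcal G$ holds.

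The moment bound follows from Doob's inequality for the reverse martingale $\hat\nu_{i,k}$, $k\ge\gamma n$.

*Suboptimal plays.* Fix $0<K_i'<K_i$ for $i\notin B$. By compactness and lower semicontinuity of KL, there is $\epsilon>0$ such that $\psi_i(\nu')>0$ whenever
$$|\nu_B'-\nu_B|\le2\epsilon,\qquad|\hat\nu_i-\nu_i|\le\epsilon,\qquad\mathrm{KL}(\hat\nu_i,\nu_i')\le K_i' .$$
Take $\epsilon$ small enough that the other regularity conditions persist too. Except with probability $e^{-\Omega(n_0)}$, the following all hold:

- every $\hat\nu_{i,k}$ with $k\ge n_0$ is within $\epsilon$ of $\nu_i$;
- each optimal arm receives at least $x_i^*n/2$ plays in step 2;
- any arm that is undecided throughout step 3 receives at least $\gamma n/2$ plays.

The frozen confidence sets then lie within $2\epsilon$ of $\nu_B$. Hence arm $i\notin B$ is decided by the time it has $\lceil\beta_T/K_i'\rceil=o(\gamma n)$ samples. It stays decided because it is no longer played, and the check passes. The exceptional event costs $O(n)e^{-\Omega(n_0)}=o(1)$. So arm $i$ has at most $\beta_T/K_i'+O(1)$ expected plays in this stage.

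*Losses.* Suppose that $|\tilde\nu-\nu|\le\epsilon$. Every vector $x$ used in steps 2 and 3 then satisfies the non-binding constraints, and has $\bar g_j(x)=O(|\tilde\nu-\nu|)$ for $j\in A$. By (2), its regret is at most $\sum_i\psi_ix_i+O(|\tilde\nu-\nu|)$.

Since $\mathbb E|\tilde\nu-\nu|=O(n^{-1/3})$, these errors and step 1 cost $O(n^{2/3})=o(\log T)$ in total. Letting $K_i'\uparrow K_i$ completes the proof. ∎

## Appendix B

We prove Lemma 5. Implied constants depend only on the fixed data. A quantity is *negligible* if it is uniformly at most $\exp(-n^{3/4+c_0})$ for some $c_0>0$ and all large $n$. Polynomial factors and square roots preserve this property. Put
$$\delta=n^{-1/12},\qquad\epsilon=n^{-1/11},\qquad\epsilon_0=n^{-1/10},\qquad\beta=\log^{-3}n .$$

**Step 1: coordinates.** Fix $z_0\in\Omega$ and let $d=|\Omega|-1$. Identify functions on $\Omega$ modulo constants with vectors $u\in\mathbb C^d$, by normalizing $u(z_0)=0$. Near zero, put
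$$\Lambda(u)=\log\sum_zP_0(z)e^{u(z)},\qquad P^u=P_0e^{u-\Lambda(u)}.$$
Consider the map
$$(\theta,v,\zeta)\mapsto u=\log(P_\theta/P_0)+\log(1+v)+\zeta .$$
Here $v\in\mathcal L$ has $v(z_0)=0$, and $\zeta$ is orthogonal to $\mathcal L$ and to all scores $p_h$. The derivative at zero is $(h,v,\zeta)\mapsto p_h+v+\zeta$. By the first condition in (3), it has a uniformly bounded inverse.

The inverse function theorem gives a holomorphic function $\theta(u)$ on a fixed neighborhood of zero, real for real $u$. Define $G(u)=y_{\theta(u)}$. By construction, if $P^\vartheta=P_\theta$ with $\theta$ small, then
$$G(\vartheta+u)=y_\theta\quad\text{whenever $u$ is small and $e^u$ lies in the complex span of }\mathcal L.\tag{8}$$

Let $F=\sum_{i\in B}\nabla G_i\nabla G_i^\top/G_i$ at zero. For real $u=p_h+v+\zeta$, we have $u^\top Fu=\|q_h\|^2$ and $u^\top\nabla^2\Lambda(0)u=\mathrm{Var}_{P_0}(u)\ge\|p_h-\Pi p_h\|^2$. Hence (3) gives
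$$\nabla^2\Lambda(0)-\tfrac\ell nF\succeq(\log^{-2}n)\,\nabla^2\Lambda(0).\tag{9}$$

**Step 2: the kernel.** Let $C\in\mathbb Z^d$ count the occurrences of the symbols other than $z_0$ in $Z_{1:n}$. For a count vector $k$ on $B$ with total $\ell$, put $Q_k(u)=\binom\ell k\prod_iG_i(u)^{k_i}$. For $c\in\mathbb Z^d$, put $E_c(u)=e^{n\Lambda(u)-u\cdot c}$. For real $\vartheta$, define
$$w_k(c;\vartheta)=\frac1{(2\pi)^d}\int_{|\omega|\le\delta}E_c(\vartheta+\mathrm i\omega)\,Q_k(\vartheta+\mathrm i\omega)\,d\omega .$$
This number is real, by conjugate symmetry.

The converter $\mathsf K$ draws $k$ with probability
$$K(k\mid C)\propto[w_k(C;0)]_+,$$
or arbitrarily if all these weights vanish. It outputs a uniformly random sequence with counts $k$.

For $|\vartheta|,|\omega|\le\delta$, consider the function
$$\omega\mapsto\mathrm{Re}\,\Lambda(\vartheta+\mathrm i\omega)+\tfrac\ell n\log\sum_i|G_i(\vartheta+\mathrm i\omega)| .$$
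It is even and equals $\Lambda(\vartheta)$ at zero. Its Hessian is $-\nabla^2\Lambda(0)+\frac\ell nF+O(\delta)$. By (9),
$$\sum_k|E_cQ_k|(\vartheta+\mathrm i\omega)\le E_c(\vartheta)\,e^{-\beta n|\omega|^2}.\tag{10}$$

Differentiate $w_k$ in $\vartheta$. By the Cauchy–Riemann equations, the result is an integral over the boundary $|\omega|=\delta$. Hence (10) gives, for $|\vartheta|,|\vartheta'|\le\delta$,
$$|w_k(c;\vartheta)-w_k(c;\vartheta')|=O\big(e^{-\beta n\delta^2}\big)\max_{\vartheta''\in[\vartheta,\vartheta']}E_c(\vartheta'').\tag{11}$$

**Step 3: the negative part is negligible.** Write $\Pr_\vartheta$ and $\mathbb E_\vartheta$ for independent records from $P^\vartheta$. We claim that, for all $|\vartheta|\le\epsilon_0$, all $k$ and all $c\in\mathbb Z^d$,
$$\Pr\nolimits_\vartheta(C=c)\,K(k\mid c)-\frac{w_k(c;\vartheta)}{E_c(\vartheta)}\quad\text{is negligible.}\tag{12}$$

First suppose that $|c-n\nabla\Lambda(0)|\le n\epsilon$. For real shifts of size $O(\epsilon/\beta)$, we have $|\log E_c|=O(n\epsilon^2/\beta^2)=o(\beta n\delta^2)$. The errors in (11) are then negligible, even after division by $E_c(\vartheta)$. We distinguish two kinds of $k$.

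*Case (a): $|k-\ell G(0)|\le n\epsilon$.* Write $E_cQ_k=\binom\ell ke^{n\phi}$, where
$$\phi(u)=\Lambda(u)-u\cdot c/n+\sum_i(k_i/n)\log G_i(u).$$
Since $\sum_iG_i=1$, we have
$$\nabla\phi(0)=O(\epsilon),\qquad\nabla^2\phi(0)=\nabla^2\Lambda(0)-\tfrac\ell nF+O(\epsilon).$$
By (9), the eigenvalues of $\nabla^2\phi(u)$ are at least $\beta$ for real $|u|\le\delta$. So $\phi$ has a real critical point $\vartheta_*=O(\epsilon/\beta)$. At this point,
$$n\big(\phi(\vartheta_*+\mathrm i\omega)-\phi(\vartheta_*)\big)=-\tfrac n2\,\omega^\top\nabla^2\phi(\vartheta_*)\,\omega+O(n|\omega|^3).$$
The exponential of this expression has positive real part for $|\omega|\le n^{-2/5}$. That real part is bounded below by a positive constant for $|\omega|\le n^{-1/2}$. For $n^{-2/5}<|\omega|\le\delta$, the modulus is at most $e^{-\beta n^{1/5}/4}$. Therefore $w_k(c;\vartheta_*)>0$.

*Case (b): $|k-\ell G(0)|>n\epsilon$.* The ratio $|Q_k|/\sum_{k'}|Q_{k'}|$ at $\vartheta+\mathrm i\omega$ is a multinomial probability. Its parameter is $G(0)+O(\epsilon_0+\delta^2)=G(0)+o(\epsilon)$. Hoeffding's inequality and (10) give
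$$|w_k(c;\vartheta)|\le2E_c(\vartheta)e^{-n\epsilon^2/2}.$$

In both cases, (11) shows that $[-w_k(c;0)]_+/E_c(\vartheta)$ is negligible.

Let $p(c)=\Pr_0(C=c)$. For real $\vartheta$ near zero, the multinomial characteristic function satisfies
$$|\mathbb E_\vartheta e^{\mathrm i\omega\cdot C}|\le e^{-c_1n|\omega|^2}\quad\text{on }[-\pi,\pi]^d\tag{13}$$
for a constant $c_1>0$. Since $\sum_kQ_k=1$, Fourier inversion gives $|p(c)-\sum_kw_k(c;0)|\le e^{-c_1n\delta^2}$. By the definition of $K$,
$$\sum_k|p(c)K(k\mid c)-w_k(c;0)|\le\Big|p(c)-\sum_kw_k(c;0)\Big|+2\sum_k[-w_k(c;0)]_+ .$$
Divide by $E_c(\vartheta)$, and use $\Pr_\vartheta(C=c)=p(c)/E_c(\vartheta)$ and (11). This proves (12) for these $c$.

Now suppose that $|c_j-n\partial_j\Lambda(0)|>n\epsilon$ for some $j$. The first term in (12) is negligible by Hoeffding's inequality. For the second term, move coordinate $j$ of $\vartheta$ by $\epsilon_0$, in the direction of the sign of $c_j-n\partial_j\Lambda(0)$. Along this segment, $\log E_c$ decreases at rate at least $n\epsilon/2$. By (10) and (11), the second term is $O(e^{-n\epsilon\epsilon_0/2}+e^{-\beta n\delta^2})$. This completes the proof of (12).

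**Step 4: characteristic functions.** We show that, for $|\vartheta|\le\epsilon_0$ and $\omega\in[-\pi,\pi]^d$,
$$\mathbb E_\vartheta\big[K(k\mid C)e^{\mathrm i\omega\cdot C}\big]-1_{\{|\omega|\le\delta\}}\,Q_k(\vartheta+\mathrm i\omega)\,\mathbb E_\vartheta e^{\mathrm i\omega\cdot C}\quad\text{is negligible.}\tag{14}$$
The Fourier coefficients of this difference are exactly the quantities in (12).

Replace the indicator by a fixed smooth cutoff function of $\omega/\delta$, supported in $|\omega|<\delta$ and equal to one for $|\omega|\le\delta/2$. By (10), this changes the function and each of its coefficients negligibly. The modified difference is smooth and periodic. Its derivatives up to order $2d+2$ are bounded by a polynomial in $n$, by (10) and because $\Lambda$ and $\log G_i$ have bounded derivatives.

Its coefficient at $c$ is thus both negligible and at most $n^{O(1)}(1+|c|)^{-2d-2}$. The geometric mean of these two bounds has a negligible sum over $\mathbb Z^d$. This proves (14).

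**Step 5: independence from the signals.** Let $P_\theta=P^\vartheta$, so that $|\vartheta|=O(n^{-1/9})\le\epsilon_0/2$. For real frequencies $(f_s)$, put $v(z)=\sum_sW(s\mid z)e^{\mathrm if_s}$. Then $|v|\le1$, and $v$ lies in the complex span of $\mathcal L$. Consider
$$\Delta=\mathbb E_\vartheta\Big[\big(K(k\mid C)-Q_k(\vartheta)\big)\prod_{t\le n}v(Z_t)\Big].$$

If $\mathbb E_\vartheta|v(Z_1)|\le1-n^{-1/5}$, then $|\Delta|\le\exp(-n^{4/5})$.

Otherwise $|v(z)|=1-O(n^{-1/5})$ for every $z$. We can then write $v=v(z_0)e^{\vartheta'+\mathrm i\omega}$ with $|\vartheta'|\le\epsilon_0/2$ and $\omega\in[-\pi,\pi]^d$. Up to a factor of modulus $(\mathbb E_\vartheta|v(Z_1)|)^n\le1$, the quantity $\Delta$ equals
$$\mathbb E_{\vartheta+\vartheta'}\big[\big(K(k\mid C)-Q_k(\vartheta)\big)e^{\mathrm i\omega\cdot C}\big].$$
If $|\omega|\le\delta$, then (8) gives $Q_k(\vartheta+\vartheta'+\mathrm i\omega)=Q_k(\vartheta)$, so this is negligible by (14). If $|\omega|>\delta$, it is negligible by (13) and (14).

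Thus $\Delta$ is negligible for all frequencies. Let $\mathbf s$ be the vector of signal counts. Fourier inversion in $(f_s)$ shows that
$$\Pr(k,\mathbf s)-Q_k(\vartheta)\Pr(\mathbf s)$$
is negligible for each of the polynomially many pairs $(k,\mathbf s)$. Here $Q_k(\vartheta)$ is the multinomial probability with parameter $y_\theta$.

Given the two count vectors, the signal sequence and the output sequence are independent uniform orderings. This holds both under the actual law and under the product law in Lemma 5. The total variation distance between these laws is therefore negligible, which proves the lemma. ∎
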